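# Contrastive Overlap and the Exact Law of Error Compounding in Markov Transition Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transition model is fitted one step at a time and then run for many steps. If every transition probability has relative error $\delta$, the law at time $m$ can be wrong by order $\delta\sqrt m$. This paper shows that the growth is polylogarithmic as soon as the rows of the model cannot be perfectly classified against a reference law, and it determines the exponent. If every row overlaps the reference by $\kappa$, the worst error over time-varying models on arbitrary state spaces has exact order
$$\min\{1,\ \delta(\log m)^{\lfloor 1/\kappa\rfloor-1}\}.$$
No mixing, irreducibility, reversibility, smoothness or rank assumption is made, and the process being predicted need not be Markov. For time-homogeneous models the exponent collapses to one for every $\kappa\le1/2$, with a constant polynomial in $1/\kappa$. In that case we obtain a simulation lemma in which the number of erroneous steps is replaced by its logarithm, and which is sharp for every prescribed profile of errors. The results apply to planning and to anchored contrastive estimators of transition kernels.

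## 1. Introduction

A learned transition kernel is useful to the extent that its one-step accuracy survives iteration. Xu (2026) developed a route from a contrastive objective to a valid Markov kernel, and from there to a bound on the error after $m$ steps. The last step costs a factor $m$. Divergence-based arguments reduce this to $\sqrt m$, and perturbation theory replaces $m$ by a mixing time. For a slowly mixing or time-varying system, these bounds remain polynomial in the horizon.

Contrastive learning supplies two pieces of structure that these arguments do not use. First, it fits a logit, so its natural error is relative. Second, it is informative only when the transition law overlaps the reference law that generates the negative examples. Uniform overlap is Doeblin's original condition (D). It is much weaker than Doeblin minorization: it holds for every kernel with a bounded density, and it allows periodicity, several recurrent classes and arbitrarily slow mixing.

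This paper determines how relative error compounds under that condition. The table gives the worst total-variation error at time $m$, up to constants depending on $\kappa$ and truncation at one. The first row is classical.

| Model | Worst error |
|---|---|
| No overlap assumption | $\delta\sqrt m$ |
| Overlap $\kappa$, time-varying | $\delta(\log m)^{\lfloor1/\kappa\rfloor-1}$ |
| Overlap $\kappa\le 1/2$, time-homogeneous | $\delta\log m$ |

Both upper bounds follow the chain
$$\text{overlap}\ \Longrightarrow\ \text{small variation of forecast martingales}\ \Longrightarrow\ \text{slow compounding}.$$

There are four contributions.

- **The exact exponent for time-varying models.** One logarithm is added each time $\kappa$ falls to $1/2,1/3,1/4,\dots$ (Theorem 3 and Corollary 8). The proof shows that the extreme values of a forecast occupy a fixed amount of reference mass, and removes that mass inductively.
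- **A logarithmic simulation lemma for homogeneous models.** Theorem 5 allows unbounded, history-dependent errors, and Proposition 7 matches it for every error profile.
- **A uniform form of Doeblin's theorem.** After splitting into periodic components, the orbit $t\mapsto K^tf(x)$ has length polynomial in $1/\kappa$, however slowly it converges (Theorem 4).
- **Learning and planning.** For regular model classes, the factor $m$ in the guarantee for Xu's estimator becomes $\log m$. Planning in a model with small relative error loses only a polylogarithmic factor.

## 2. Related Work

Four lines of work are relevant.

**Simulation lemmas and contrastive transition learning.** The linear bound is the simulation lemma of Kearns and Singh (2002). Lobel and Parr (2024) give its tight form for total-variation errors, and Foster et al. (2024) study horizon dependence through Hellinger distance between path laws. Xu (2026) combines the linear bound with noise-contrastive estimation (Gutmann and Hyvärinen, 2012) for bounded transition densities. The failure of contrastive estimation under small overlap is known as the density chasm (Rhodes et al., 2020).

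**Markov perturbation theory.** Standard bounds multiply the one-step error by a mixing time; see Mitrophanov (2005) and the survey of Rudolf et al. (2024). Lin et al. (2023) reach roughly its square root for graphical models. For invariant laws of finite chains, O'Cinneide (1993) proved a relative-error bound depending only on the number of states. Solan and Vieille (2003) and Thiede et al. (2015) developed that direction further.

**The coin problem.** The closest results concern read-once branching programs with $W$ states, which are time-varying chains driven by coins. Brody and Verbin (2010) showed that their sensitivity to the bias of the coin is polylogarithmic. Steinberger (2013) obtained the sharp order $(\log m)^{W-2}$. These arguments lower the number of states by random restrictions. Our induction is inspired by that idea, but there may be infinitely many states, and the quantity we lower is reference mass. Our time-varying lower bound uses the read-once formulas of this literature (see also Amano, 2009). The new observation there is that one of their states needs no reference mass.

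**Martingales and resolvents.** A bounded martingale can have expected variation of order $\sqrt m$ (Mertens and Zamir, 1977). Our jump estimates are convex-function versions of Doob's upcrossing argument. Restarting a killed chain from the law of its survivors is the Fleming–Viot device (Burdzy et al., 2000). Our resolvent estimate is in the spirit of the geometric method of Dmitriev and Dynkin (1946). Bounding the coefficient sum of a rational function by its degree is due to Boyd and Doyle (1987).

**Summary of positioning.** The earlier bounds that beat $\sqrt m$ use mixing or a bound on the number of states. To our knowledge, the results below are the first to give the exact order of compounding under Doeblin's condition alone.

## 3. Setup

### 3.1 Models, processes, and the error count

Let $\mathsf X$ be a standard Borel space. A *model* is a sequence of Markov kernels $K_1,\dots,K_m$ on $\mathsf X$. It is *homogeneous* if all of them equal one kernel $K$.

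Let $(X_0,\dots,X_m)$ be any process with initial law $\xi$ whose conditional laws have the form
$$\mathbb P(X_t\in dy\mid X_0,\dots,X_{t-1})=(1+g_t(y))\,K_t(X_{t-1},dy).$$
The relative error $g_t$ may depend on the whole past. In applications, either the learned or the true dynamics can play the role of the model. Define
$$\mathrm{Err}_m:=\mathrm{TV}\big(\mathrm{Law}(X_m),\,\xi K_1\cdots K_m\big),\qquad N(s):=\sum_{t=1}^m\mathbb E\,K_t\big(X_{t-1},\{|g_t|>s\}\big).$$
Thus $N(s)\le m$ is an expected count of steps with relative error above $s$. The usual simulation lemma reads
$$\mathrm{Err}_m\le\frac12\int_0^\infty N(s)\,ds.\tag{1}$$
We write $\ell_m:=\log(em)$. The letter $C$ denotes an absolute constant, and subscripts show any other dependence.

### 3.2 Contrastive overlap

**Definition 1 (Overlap).** A model has overlap $\kappa\in(0,1]$ if there are probability measures $\nu_t$ such that
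$$K_t(x,A^c)+\nu_t(A)\ge\kappa\qquad\text{for all }t,\ x\text{ and measurable }A.\tag{2}$$
For a homogeneous model we take $\nu_t=\nu$.

Equivalently, the common part $K_t(x,\cdot)\wedge\nu_t$ has mass at least $\kappa$. This says that the balanced classification of $K_t(x,\cdot)$ against $\nu_t$ has Bayes error at least $\kappa/2$. Up to a factor two, it is also Doeblin's (1937) one-step condition that $\nu(A)\le\kappa$ implies $K(x,A)\le1-\kappa$.

An anchored kernel $(1-\varepsilon)K+\varepsilon\nu$ has overlap $\varepsilon$. A kernel with $\nu$-density at most $M$ has overlap $1/M$, with no anchor.

## 4. Dynamic Transfer for Time-Varying Models

For $f:\mathsf X\to[0,1]$, the forecast at time $t$ is $V_t:=K_{t+1}\cdots K_mf$. Along the model chain, $V_t(X_t)$ is a martingale. The first theorem bounds the distance that it travels.

**Theorem 2 (Variation of Forecast Martingales).** *Suppose the model has overlap $\kappa$, and put $w=\lfloor1/\kappa\rfloor$. For the Markov chain with kernels $K_t$, any initial law, and any measurable $f:\mathsf X\to[0,1]$,*
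$$\mathbb E\sum_{t=1}^m|V_t(X_t)-V_{t-1}(X_{t-1})|\le C_\kappa\,\ell_m^{\,w-1}.$$

Appendix A.1 contains the proof. The consequence for dynamics is that the error count in (1) can be capped.

**Theorem 3 (Polylogarithmic Compounding).** *Suppose the model has overlap $\kappa$, and put $w=\lfloor1/\kappa\rfloor$. For every process as in Section 3.1,*
$$\mathrm{Err}_m\le\int_0^\infty\min\big\{N(s),\ C_\kappa\ell_m^{\,w-1}\big\}\,ds.$$
*In particular, if $|g_t|\le\delta$ for all $t$, then $\mathrm{Err}_m\le C_\kappa\,\delta\,\ell_m^{\,w-1}$.*

Appendix A.2 derives this from Theorem 2.

## 5. Dynamic Transfer for Time-Homogeneous Models

Doeblin's theorem says that under (2) the powers of $K$ become periodic at a geometric rate. That rate cannot be bounded in terms of $\kappa$ when $\kappa\le1/2$, as two-state chains show. The total length of the orbit can.

**Theorem 4 (Uniform Doeblin Decomposition).** *Let $K$ have overlap $\kappa$, and put $Q=\lceil2/\kappa\rceil$. Every measurable $f:\mathsf X\to[0,1]$ can be written as $f=f_1+\dots+f_Q$, with real measurable $f_q$ satisfying*
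$$\|f_q\|_\infty+\sup_x\sum_{t=0}^\infty\big|K^{t+q}f_q(x)-K^tf_q(x)\big|\le(2/\kappa)^C.$$

Appendix A.3 contains the proof. This control of forecasts in time removes all but one logarithm.

**Theorem 5 (Logarithmic Simulation Lemma).** *Suppose the model is homogeneous with overlap $\kappa$. For every $m$ and every process as in Section 3.1,*
$$\mathrm{Err}_m\le(2/\kappa)^C\int_0^\infty\log\big(1+N(s)\big)\,ds.$$
*In particular, if $|g_t|\le\delta_t$ and $\delta_{(1)}\ge\dots\ge\delta_{(m)}$ are these numbers in decreasing order, then*
$$\mathrm{Err}_m\le(2/\kappa)^C\sum_{j=1}^m\frac{\delta_{(j)}}j.$$

The proof is in Appendix A.4. Only the model has to be homogeneous. The errors may vary with time and history.

## 6. Sharpness

### 6.1 Two extremal examples

**Proposition 6 (Nested Gates).** *Let $w\ge2$, $m\ge8^{3w}$ and $\delta\in(0,1)$. There is a model on $w+1$ states with overlap $1/w$, and a Markov process with $|g_t|\le\delta$, for which*
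$$\mathrm{Err}_m\ge\frac1{24}\min\big\{1,\ \delta(k/3)^{w-1}\big\},\qquad k=\lfloor w^{-1}\log_8m\rfloor.$$

**Proposition 7 (Waiting for a Run).** *Let $m\ge16$ and $1\ge\delta_1\ge\dots\ge\delta_m\ge0$. There is a finite homogeneous model with overlap $1/2$, and a homogeneous Markov process with $N(s)\le\#\{j:\delta_j>s\}$ for all $s>0$, for which*
$$\mathrm{Err}_m\ge\frac1{200}\min\Big\{1,\ \sum_{j=1}^m\frac{\delta_j}j\Big\}.$$

Both constructions appear in Appendix A.5. Together with the upper bounds they give the main conclusion.

**Corollary 8 (Exact Law of Compounding).** *Let $\kappa\in(0,1]$, $\delta\in(0,1)$ and $m\ge1$. Over all models with overlap $\kappa$ and all processes with $|g_t|\le\delta$,*
$$\sup\mathrm{Err}_m\ \asymp_\kappa\ \min\big\{1,\ \delta\,\ell_m^{\lfloor1/\kappa\rfloor-1}\big\}.$$
*Over homogeneous models, the same holds with exponent $0$ if $\kappa>1/2$ and exponent $1$ if $\kappa\le1/2$.*

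The propositions leave out the lower bound for bounded $m$ and for $\kappa>1/2$. In those cases, take independent fair coins as the model and coins with success probability $(1-\delta)/2$ as the process. The error is $\delta/2$.

### 6.2 A limitation example

The same two coin sequences have path laws at distance of order $\min\{1,\delta\sqrt m\}$, although the overlap is one. So the theorems do not extend to full path laws. They do extend to normalized occupation measures, by averaging over time.

The running number of successes is a homogeneous chain whose marginal error is also of order $\min\{1,\delta\sqrt m\}$. Hence overlap cannot be dropped. This order is the worst possible in general, by the chain rule for relative entropy and Pinsker's inequality.

## 7. Consequences for Learning and Planning

### 7.1 Anchored contrastive estimation

Let $\mathcal K$ be a class of transition densities with respect to $\nu$, bounded by $M$ and containing the truth $k_0$. Observe $n$ independent pairs from $\nu\otimes K_0$. Minimize the anchored contrastive risk of Xu (2026), with reference $\nu$ and tolerance $1/n$, over $\{(1-\varepsilon)k+\varepsilon:k\in\mathcal K\}$. Let $\widehat k\in\mathcal K$ be the de-anchored estimate.

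Let $\mathcal N_n$ be the internal sup-norm covering number of $\mathcal K$ at radius $1/n$. The localized oracle inequality of Xu (2026) gives, with probability at least $1-\alpha$,
$$\|\widehat k-k_0\|_{L^2(\nu\otimes\nu)}\le r_n:=C_0\sqrt{\log(2\mathcal N_n/\alpha)/n}.\tag{3}$$
Here $C_0$ depends on $M$, $\varepsilon$ and the number of negatives. The dynamical error bound in that paper has order $mr_n$.

**Corollary 9 (Long-Horizon Accuracy of Contrastive ERM).** *Suppose that, for some $p\in[2,\infty]$, every $k\in\mathcal K$ vanishes where $k_0$ does and satisfies*
$$\|k/k_0-1\|_{L^p(\nu\otimes K_0)}\le\Gamma\,\|k-k_0\|_{L^2(\nu\otimes\nu)}.\tag{4}$$
*On the event (3), simultaneously for all $m$ and all initial laws $\xi\le M\nu$,*
$$\mathrm{TV}(\xi\widehat K^m,\xi K_0^m)\le(2M)^C\,\Gamma r_n\times\begin{cases}p\,m^{1/p},&p<\infty,\\ \log(1+m),&p=\infty.\end{cases}$$

Consider, for example, $k_\theta\propto k_{\rm ref}\,e^{\theta\cdot\phi(x,y)}$, where $k_{\rm ref}$, the features $\phi$ and the finite-dimensional parameter are bounded. Assume that, for some $c>0$ and all $v$,
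$$\int\mathrm{Var}_{K_{\rm ref}(x,\cdot)}\big(v\cdot\phi(x,\cdot)\big)\,\nu(dx)\ge c|v|^2.$$
Then (4) holds with $p=\infty$, and the error is $O(\ell_m\sqrt{\log n/n})$, however slowly the chain mixes. Appendix A.6 verifies the corollary and this example.

Some condition such as (4) is needed. A transition of probability $1/m$ changes the law at time $m$ by a constant, and cannot be detected from $n\ll m$ pairs.

### 7.2 Planning

Optimal finite-horizon policies vary with time even in a homogeneous environment, so planning calls for Theorem 3.

**Corollary 10 (Planning in an Approximate Model).** *Consider two Markov decision processes with the same initial law, finite action set and rewards in $[0,1]$. Suppose the model rows $K_t(x,a,\cdot)$ satisfy (2) for all $(x,a)$, and each true row lies between $1-\delta$ and $1+\delta$ times the model row. An optimal Markov policy for the model is then within $2C_\kappa\delta\ell_m^{\lfloor1/\kappa\rfloor-1}$ of the true optimal average reward over $m$ steps.*

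Appendix A.6 gives the short argument.

## 8. Conclusion, Limitations, and Outlook

The overlap that makes a contrastive experiment informative also limits how one-step errors accumulate. For time-varying models the exponent of the logarithm is exactly $\lfloor1/\kappa\rfloor-1$. For homogeneous models the $j$-th largest error counts with weight $1/j$.

The overlap must hold uniformly in the state, and it can be exponentially small in the dimension. The orders in $m$ and $\delta$ are sharp for fixed $\kappa$, but the multiplicative constants have not been optimized. The optimal power of $1/\kappa$ in Theorem 5 remains open, as does a time-varying bound that is sharp for every error profile.

## Appendix A. Proofs

### A.1 Proof of Theorem 2

Fix $m$. A *chain of type $(\kappa,B)$* is a Markov chain of length $n\le m$ whose kernels satisfy (2) for some measures $\nu_t$ of total mass at most $B$. Its initial law is arbitrary, and its state space may be a different measurable set at each time. For bounded functions $V_0,\dots,V_n$, put
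$$S(V)=\mathbb E\sum_{t=1}^n|V_t(X_t)-V_{t-1}(X_{t-1})|,\qquad D(V)=\mathbb E\sum_{t=1}^n|K_tV_t-V_{t-1}|(X_{t-1}).$$
Let $a(\kappa,B)\in[0,m]$ be the least constant such that
$$S(V)\le a(\kappa,B)\,(1+D(V))\tag{5}$$
for all chains of this type and all measurable $[0,1]$-valued $V_t$. If $B<\kappa$, no such chain has positive length, so $a(\kappa,B)=0$.

The proof rests on two lemmas.

**Lemma 11 (Removing reference mass).** *Let $0<\eta<\kappa\le1$. For a chain of type $(\kappa,B)$ and a $[0,1]$-valued $f$, let $V_t=K_{t+1}\cdots K_nf$. Put $e_1=\mathbb Ef(X_n)+1/m$ and $e_2=1$. Then, for $j=1,2$,*
$$S(V)\le\frac{C\ell_m}{\eta}\,e_j\,\Big\{1+a\big(\kappa-\eta,\ B-j(\kappa-\eta)\big)\Big\}.$$

*Proof.* Write $Z_t=V_t(X_t)$, $b_t=\inf V_t$, $u_t=\sup V_t$ and $\theta=m^{-2}$. Then $Z$ is a martingale, $b_t$ is nonincreasing, and $u_t$ is nondecreasing. Define

- for $j=1$: $\ W_t=Z_t-b_t$ and $d_t=b_{t-1}-b_t$;
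- for $j=2$: $\ W_t=\min\{Z_t-b_t,\,u_t-Z_t\}$ and $d_t=(b_{t-1}-b_t)+(u_t-u_{t-1})$.

In both cases $\sum_td_t\le e_j$.

*Step 1: extreme values carry reference mass.* Let $c>d_t/\eta$. Choose $x$ with $V_{t-1}(x)-b_t<\eta c$. Markov's inequality gives $K_t(x,\{V_t\ge b_t+c\})\le\eta$. By (2),
$$\nu_t(V_t<b_t+c)\ge\kappa-\eta.\tag{6}$$
For $j=2$, the same argument also gives $\nu_t(V_t>u_t-c)\ge\kappa-\eta$.

*Step 2: excursions.* Cut $[0,n]$ into consecutive excursions, the first starting at time $0$. For an excursion starting at time $\tau<n$, set
$$v=Z_\tau,\qquad\rho=(W_\tau+\theta)/2,\qquad A_t=\{y:|V_t(y)-v|\le\rho\}.$$
It ends at the first time $\sigma=t>\tau$ at which one of the following holds:

- (a) $X_t\notin A_t$;
- (b) $K_t(X_{t-1},A_t^c)>\eta$;
- (c) $\rho\le\theta+d_t/\eta$;
- (d) $t=n$.

Put $J=|Z_\sigma-v|$. For $t\ge\tau$ we have $v-\rho\ge b_t+\rho-\theta$. When $j=2$ we also have $v+\rho\le u_t-(\rho-\theta)$. If (c) fails at time $t$, Step 1 with $c=\rho-\theta$ therefore yields
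$$\nu_t(A_t)\le B':=B-j(\kappa-\eta).\tag{7}$$

*Step 3: the total size of the excursions.* We claim that, summing over excursions,
$$\mathbb E\sum(\rho+J)\le C\ell_me_j/\eta.\tag{8}$$
Let $\varphi(x)=(x+\theta)\log(1+x/\theta)$ for $x\ge0$. It is increasing, and $\varphi''(x)=1/(x+\theta)$. Put $\Phi_t=\varphi(Z_t-b_t)$, and add $\varphi(u_t-Z_t)$ when $j=2$. Then $\Phi_0\ge0$ and $\mathbb E\Phi_n\le C\ell_me_j$.

The arguments of $\varphi$ are nonnegative submartingales. By optional stopping, the expected increase of $\Phi$ over an excursion is at least the expected sum of the first-order Taylor remainders, each of which is nonnegative.

Consider the argument that equals $W_\tau$ at time $\tau$. Let $H$ be its increment over the excursion and $R$ its remainder. Since $W_\tau+\theta=2\rho$,
$$R\ge\frac{H^2}{2(2\rho+|H|)},$$
which is at least $|H|/10$ when $|H|\ge\rho/2$. Also $J\le|H|+\sum_{\tau<t\le\sigma}d_t$. Distinguishing whether $|H|\ge J/2$ gives
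$$J\,\mathbf 1\{J>\rho\}\le20R+2\sum_{\tau<t\le\sigma}d_t.$$
Hence $\mathbb E\sum J\mathbf 1\{J>\rho\}\le C\ell_me_j$.

It remains to sum $\rho$ according to the reason for stopping.

- Under (a), $\rho<J$.
- Event (b) is known one step ahead, and given it, (a) has conditional probability above $\eta$. These excursions contribute at most $\eta^{-1}\mathbb E\sum\rho\mathbf 1\{J>\rho\}$.
- Excursions stopped by (c) contribute at most $m\theta+\eta^{-1}\sum_td_t$.
- If (d) holds and (a) fails, then $f(X_n)\ge v-\rho\ge\rho-\theta$. This happens at most once.

This proves (8).

*Step 4: the inside of an excursion.* Condition on the past up to $\tau$, so that $v$, $\rho$ and the sets $A_t$ are fixed. Let $p_t=\mathbb P(\sigma>t)$, and let $T$ be the last time with $p_T>0$. For $\tau\le t\le T$, let $\pi_t$ be the law of $X_t$ given $\sigma>t$. It is supported on $A_t$. For $\tau<t\le T$, conditions (c) and (d) fail, so (7) holds.

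For these $t$, call $y\in A_{t-1}$ *good* if $K_t(y,A_t^c)\le\eta$, and define
$$K_t^\circ(y,\cdot)=\mathbf 1\{y\text{ good}\}\,K_t(y,\cdot\cap A_t),\qquad K_t'(y,\cdot)=K_t^\circ(y,\cdot)+\big(1-K_t^\circ(y,A_t)\big)\pi_t.$$
Since $p_{t-1}\pi_{t-1}K_t^\circ=p_t\pi_t$, we have $\pi_{t-1}K_t'=\pi_t$. For good $y$ and measurable $F\subseteq A_t$, condition (2) gives
$$K_t^\circ(y,A_t\setminus F)+\nu_t(F)\ge\kappa-\eta.$$
The measure $\pi_t$ dominates a probability mixture of such rows, so it satisfies the same inequality. Thus the kernels $K'_t$ define a chain of type $(\kappa-\eta,B')$ on the sets $A_t$, with marginals $\pi_t$.

Let $s_t$ and $\gamma_t$ be the time-$t$ terms of $S(V)$ and $D(V)$ for this new chain, and put $a'=a(\kappa-\eta,B')$. Apply (5) to $(V_t-v+\rho)/(2\rho)$ on each initial segment:
$$\sum_{\tau<t\le u}s_t\le a'\Big(2\rho+\sum_{\tau<t\le u}\gamma_t\Big),\qquad\tau<u\le T.$$
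The sequence $(p_{t-1})_{\tau<t\le T}$ is nonincreasing and starts at one, so it is a convex combination of indicators of these segments. Using also $K_t^\circ\le K_t'$, we obtain
$$\mathbb E\sum_{\tau<t<\sigma}|Z_t-Z_{t-1}|\le\sum_tp_{t-1}s_t\le a'\Big(2\rho+\sum_tp_{t-1}\gamma_t\Big).$$

Because $V_{t-1}=K_tV_t$,
$$K_t'V_t(y)-V_{t-1}(y)=\int\big(\pi_tV_t-V_t(z)\big)\,(K_t-K_t^\circ)(y,dz).$$
The integrand has absolute value at most $\rho+|V_t(z)-v|$. Hence $p_{t-1}\gamma_t\le\mathbb E[(\rho+J)\mathbf 1\{\sigma=t\}]$.

The steps before $\sigma$ therefore contribute at most $3a'\,\mathbb E(\rho+J)$. The last step has size at most $\rho+J$. Summing over excursions and applying (8) proves the lemma. ∎

**Lemma 12 (Recursion).** *For $0<\eta<\kappa\le1$,*
$$1+a(\kappa,B)\le\frac{C\ell_m}\eta\Big\{1+a\big(\kappa-\eta,\ B-(\kappa-\eta)\big)\Big\}.$$

*Proof.* Given $[0,1]$-valued $V_t$, put $r_n=V_n$ and $r_s=V_s-K_{s+1}V_{s+1}$ for $s<n$. Then
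$$V_t=\sum_{s\ge t}K_{t+1}\cdots K_sr_s,\qquad|r_s|\le1,\qquad\sum_s\mathbb E|r_s(X_s)|\le1+D(V).$$
The increment of $V_t(X_t)$ at time $t$ is $-r_{t-1}(X_{t-1})$ plus the increments of the forecast martingales of $r_s$ for $s\ge t$. Apply Lemma 11 with $j=1$ to the positive and negative parts of $r_1,\dots,r_n$. The corresponding quantities $e_1$ sum to at most $3+D(V)$. The terms $r_{t-1}(X_{t-1})$ contribute $D(V)$. ∎

We can now prove the theorem. If $w=1$, any two rows of $K_t$ share mass at least $2\kappa-1>0$. The oscillation of $V_t$ is then at most $(2-2\kappa)^{m-t}$, and $S(V)\le1/(2\kappa-1)$.

If $w\ge2$, put
$$\eta=\frac1w\Big(\kappa-\frac1{w+1}\Big),\qquad\kappa_*=\kappa-(w-1)\eta>\frac1{w+1}.$$
Starting from type $(\kappa,1)$, apply Lemma 11 once with $j=2$, and then apply Lemma 12 $w-2$ times. The final type has overlap $\kappa_*$ and mass at most $1-w\kappa_*<\kappa_*$, so its constant $a$ is zero. Therefore $S(V)\le(C\ell_m/\eta)^{w-1}$. ∎

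### A.2 Proof of Theorem 3

Put $\kappa'=\frac12\big(\kappa+\frac1{w+1}\big)$, so that $\lfloor1/\kappa'\rfloor=w$. Since $N$ is nonincreasing, it suffices to prove, for every $\delta\ge0$,
$$\mathrm{Err}_m\le C_\kappa\delta\ell_m^{\,w-1}+\int_\delta^\infty N(s)\,ds.$$
This is trivial for $\delta>\kappa-\kappa'$ once $C_\kappa$ is large enough. Assume $\delta\le\kappa-\kappa'\le1/2$.

*Step 1: clipping.* At each history, clip $g_t$ to $[-\delta,\delta]$. In $L^1(K_t(X_{t-1},\cdot))$ this costs $c_t=\int(|g_t|-\delta)_+\,dK_t$. The clipped function has mean at most $c_t$ in absolute value. Restore mean zero by a convex combination with the constant $-\delta$ or $\delta$, at a further cost of at most $c_t$.

The resulting conditional law has relative error at most $\delta$, and it is within $c_t$ of the original in total variation. Couple the two processes until they first differ. Their path laws are then within $\sum_t\mathbb Ec_t=\int_\delta^\infty N(s)\,ds$.

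*Step 2: reduction to a Markov process.* For the modified process, let $L_t(x,\cdot)$ be the conditional law of $X_t$ given only $X_{t-1}=x$. Its time-$m$ marginal is $\xi L_1\cdots L_m$. By averaging over histories, we may choose versions satisfying $(1-\delta)K_t\le L_t\le(1+\delta)K_t$ everywhere.

*Step 3: interpolation.* For $\beta\in[0,1]$, let $K_t^\beta=K_t+\beta(L_t-K_t)$. This model has overlap $\kappa'$, and $|L_t-K_t|\le2\delta K_t^\beta$. Let $V_t^\beta$ be its forecasts of $f:\mathsf X\to[0,1]$. Then
$$\frac d{d\beta}\,\xi K_1^\beta\cdots K_m^\beta f=\sum_t\mathbb E^\beta\int\big(V_t^\beta(y)-V_{t-1}^\beta(X_{t-1})\big)\,(L_t-K_t)(X_{t-1},dy).$$
By Theorem 2, the absolute value is at most $2\delta C_{\kappa'}\ell_m^{\,w-1}$. Integrate in $\beta$ and take the supremum over $f$. ∎

### A.3 Proof of Theorem 4

In A.3 and A.4, $x\lesssim y$ means $x\le(2/\kappa)^Cy$. Unless stated otherwise, operators act on bounded complex functions with the supremum norm. Let $\Omega$ be the set of roots of unity of order at most $Q$.

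**Lemma 13 (Uniform resolvent bound).** *If $0\le r<1$ and $|\zeta|=1$, then*
$$\mathrm{dist}(\zeta,\Omega)\,\|(I-r\zeta K)^{-1}\|\lesssim1.$$

*Proof.* Let $\|u\|=1$ and $\epsilon=\|u-r\zeta Ku\|$. Then $\epsilon\ge1-r$, so $\|u-\zeta^jK^ju\|\le2j\epsilon$.

Multiply $u$ by a unimodular constant so that $\mathrm{Re}\,u(x_0)\ge1-\epsilon$ at some point $x_0$. For $j\ge1$, the number $K^ju(x_0)$ is an average of values of $Ku$. Hence some $x_j$ satisfies $\mathrm{Re}\,\zeta^jKu(x_j)\ge1-3j\epsilon$.

Let $A_j=\{|u-\zeta^{-j}|<1/Q\}$. Since $|u-\zeta^{-j}|^2\le2(1-\mathrm{Re}\,\zeta^ju)$, Markov's inequality and (2) give
$$\nu(A_j)\ge\kappa-6j\epsilon Q^2.\tag{9}$$

Write $\zeta=e^{2\pi i\theta}$. By Dirichlet's theorem, some $1\le q\le Q$ has $\alpha:=\mathrm{dist}(q\theta,\mathbb Z)\le1/Q$. Then $\mathrm{dist}(\zeta,\Omega)\le2\pi\alpha$, so we may assume $\alpha>0$. Put $k=\lfloor1/(Q\alpha)\rfloor$, so that $k\alpha\in[1/(2Q),1/Q]$.

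For $j=kq,2kq,\dots,Qkq$, the points $\zeta^{-j}$ are at mutual distance at least $2/Q$. The corresponding $Q$ sets $A_j$ are disjoint, so one has $\nu(A_j)\le\kappa/2$. As $j\le Q/\alpha$, (9) gives $\epsilon\ge\kappa\alpha/(12Q^3)$. ∎

**Lemma 14 (From bounded resolvent to summable orbit).** *If $\sup_{|z|<1}\|(I-zK)^{-1}h\|\le1$, then $\sum_{t\ge0}|K^th(x)|\lesssim1$ for every $x$.*

*Proof.* Fix $x$ and put $G(z)=\sum_tz^tK^th(x)$. Then $|G|\le1$ on the open unit disc, and $\|h\|\le1$.

*Step 1: a finite-rank splitting.* Let $K_a(y,\cdot)=K(y,\cdot)\wedge\nu$ and $K_b=K-K_a$. The rows of $K_b$ have mass at most $1-\kappa$. With $\gamma=1-\kappa/2$, define
$$\lambda=\sum_{j\ge0}\gamma^{-j}(\nu+\delta_x)K_b^j.$$
Then $\lambda(\mathsf X)\le4/\kappa$ and $\lambda K_b\le\gamma\lambda$. Cauchy–Schwarz shows that $K_b$ has norm at most $\gamma$ on $L^2(\lambda)$.

The kernel $K_a$ has $\lambda$-density at most one and row masses at most one. Its squared Hilbert–Schmidt norm is therefore at most $4/\kappa$. Keeping its singular values above $\kappa/4$ gives, on $L^2(\lambda)$,
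$$K=F+E,\qquad\mathrm{rank}\,F\le64\kappa^{-3},\qquad\|F\|\le2\kappa^{-1/2},\qquad\|E\|\le1-\kappa/4.$$

*Step 2: a quotient of analytic functions.* Put $a=\kappa/24$. For $|z|\le1+3a$ we have $\|(I-zE)^{-1}\|\le8/\kappa$ on $L^2(\lambda)$. Define
$$T(z)=z(I-zE)^{-1}F,\qquad v(z)=(I-zE)^{-1}h,\qquad D(z)=\det(I-T(z)).$$
Evaluation at $x$, denoted $e_x$, has norm at most one on $L^2(\lambda)$. Near zero, $G=e_x((I-T)^{-1}v)$, so
$$D\,(1+G)=\det(I-T+v\otimes e_x).$$
A finite-rank operator $U$ satisfies $|\det(I+U)|\le(1+\|U\|)^{\mathrm{rank}\,U}$. Thus $G=H/D$, where $H$ and $D$ are analytic and bounded by $e^B$ on $|z|\le1+3a$, with $B\lesssim1$ and $D(0)=1$.

*Step 3: rational approximation.* By Jensen's formula, $D$ has $n\lesssim1$ zeros in $|z|<1+2a$. Write $D=bD_0$, where $b$ is their Blaschke product for this disc. Then $D_0$ has no zeros there, $|D_0|\le e^B$, and $|D_0(0)|\ge1$. Harnack's inequality for $B-\log|D_0|$ gives $|D_0|\ge e^{-3B/a}$ on $|z|\le1+a$.

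Choose $\rho\in[1+a/2,1+a]$ at distance at least $a/(4n+4)$ from the modulus of each of the $n$ zeros. On $|z|=\rho$, each Blaschke factor has modulus at least $a/(12n+12)$. Hence $|G|\le e^{B'}$ on that circle, with $B'\lesssim1$.

Subtract from $G$ the principal parts at its poles inside the circle, of which there are at most $n$ with multiplicity. By Cauchy's formula, the remainder has Taylor coefficients $|c_t|\le e^{B'}\rho^{-t}$. Choose $J\lesssim1$ with $\sum_{t>J}|c_t|\le1$. Then
$$\widetilde G=G-\sum_{t>J}c_tz^t$$
is bounded by $2$ on the unit disc. It is the sum of those principal parts and a polynomial of degree at most $J$.

*Step 4: summing the coefficients.* The Hankel matrices $(\widetilde G_{i+j})_{i,j\ge0}$ and $(\widetilde G_{i+j+1})_{i,j\ge0}$ of Taylor coefficients have rank at most $n+J+1$. Their operator norms are at most $\sup|\widetilde G|\le2$. The absolute sum of a diagonal is at most the trace norm, so $\sum_t|\widetilde G_t|\le4(n+J+1)$. Adding back the tail proves the lemma. ∎

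It remains to construct the decomposition. The set $\Omega$ has at most $Q^2$ points, at mutual distance at least $4/Q^2$. For $\omega\in\Omega$, put
$$s_\omega(z)=Q^{-4}\sum_{0\le j<Q^4}(z/\omega)^j.$$
Then $s_\omega(\omega)=1$, and $|s_\omega(\omega')|\le1/(2Q^2)$ at the other points of $\Omega$. The matrix $(s_\omega(\omega'))$ therefore has an inverse with absolute row sums at most $2$. This gives polynomials $p_\omega$ of degree below $Q^4$, with absolute coefficient sum at most $2$, such that $p_\omega(\omega')=\mathbf 1\{\omega=\omega'\}$.

For $2\le q\le Q$, let $\phi_q$ be the sum of $p_\omega$ over the roots of exact order $q$, and let $\phi_1=1-\sum_{q\ge2}\phi_q$. Each polynomial $\psi(z)=(z^q-1)\phi_q(z)$ vanishes on $\Omega$. Its degree and absolute coefficient sum are $\lesssim1$. For $|\zeta|=1$, polynomial division gives
$$\psi(K)=\psi(\bar\zeta)I+(I-\zeta K)\chi(K),\qquad\|\chi(K)\|\lesssim1,\qquad|\psi(\bar\zeta)|\lesssim\mathrm{dist}(\zeta,\Omega).$$
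Since $I-\zeta K=(I-r\zeta K)-(1-r)\zeta K$, we have $\|(I-r\zeta K)^{-1}(I-\zeta K)\|\le2$. Together with Lemma 13, this yields
$$\sup_{|z|<1}\|(I-zK)^{-1}\psi(K)\|\lesssim1.$$
Apply Lemma 14 to a multiple of $\psi(K)f$, and take $f_q=\mathrm{Re}\,\phi_q(K)f$. ∎

### A.4 Proof of Theorem 5

Put $\Lambda=\int_0^\infty\log(1+N(s))\,ds$. Fix $f:\mathsf X\to[0,1]$ and one component $f_q$ from Theorem 4. Set
$$V_t=K^{m-t}f_q,\qquad Z_t=V_t(X_t),\qquad\Delta_t(y)=V_t(y)-Z_{t-1}.$$
The function $\Delta_t$ has mean zero under $K(X_{t-1},\cdot)$. Let $\mathbf m$ be the measure on time, history and next state given by
$$\int F\,d\mathbf m=\sum_t\mathbb E\int F_t(y)\,K(X_{t-1},dy).$$
Then $\mathbf m(|g|>s)=N(s)$. Telescoping gives
$$|\mathbb Ef_q(X_m)-\xi K^mf_q|\le D:=\int|\Delta|\,|g|\,d\mathbf m<\infty.\tag{10}$$

*Step 1: a convex potential.* Fix $r>0$. Let $\varphi$ be an even, convex, 1-Lipschitz function with $\varphi''=r^{-1}\mathbf 1_{[-r,r]}$. Its Taylor remainder is
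$$R(x,h)=\varphi(x+h)-\varphi(x)-\varphi'(x)h=\int_0^{|h|}(|h|-v)\,\varphi''(x+v\,\mathrm{sgn}\,h)\,dv\ge0.$$
For any deterministic sequence $c_1,\dots,c_m$,
$$\sum_t\big[\varphi(Z_t-c_t)-\varphi(Z_{t-1}-c_t)\big]\le|Z_m-Z_0|+2\sum_t|c_{t+1}-c_t|.$$
Take expectations. Replacing each true conditional law by $K(X_{t-1},\cdot)$ changes the left side by at most $D$, and removes the linear Taylor terms. Hence
$$\int R(Z_{t-1}-c_t,\Delta_t)\,d\mathbf m\le2\|f_q\|_\infty+2\sum_t|c_{t+1}-c_t|+D.$$

For $y'\in\mathsf X$ and $1\le i\le\min\{q,m\}$, choose $c_t=V_{i+q\lfloor(t-i)_+/q\rfloor}(y')$. By Theorem 4, the variation of this sequence is $\lesssim1$. When $t\equiv i\pmod q$, we have $Z_{t-1}-c_t=-\Delta_t(y')$. Keep only those times, sum over $i$, and integrate over $y'$:
$$\sum_t\mathbb E\iint R\big(-\Delta_t(y'),\Delta_t(y)\big)\,K(X_{t-1},dy)\,\nu(dy')\lesssim1+D.\tag{11}$$

*Step 2: counting jumps.* Fix a time and a history. The measure $\pi=K(X_{t-1},\cdot)\wedge\nu$ has mass at least $\kappa$. There are two cases.

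Suppose $\pi(|\Delta_t|\le r/2)\ge\kappa/2$. When $|\Delta_t(y')|\le r/2$ and $|\Delta_t(y)|>r$, the remainder is at least $3r/8$. The double integral in (11) is then at least $(3\kappa r/16)\,K(X_{t-1},\{|\Delta_t|>r\})$.

Otherwise, after possibly reversing signs, $\pi(\Delta_t>r/2)\ge\kappa/4$. The pairs with $\Delta_t(y)\ge\Delta_t(y')>r/2$ have $\pi\otimes\pi$-mass at least $\kappa^2/32$. On those pairs the remainder is at least $r/8$, so the double integral is at least $\kappa^2r/256$.

Combining the two cases with (11), there is $A=(2/\kappa)^C$ such that $|\Delta|\le A$ and
$$\mathbf m(|\Delta|>r)\le A(1+D)/r\qquad\text{for all }r>0.$$

*Step 3: closing the estimate.* Put $A'=A(1+D)$. The layer-cake formula and the inequality $\min\{N,1/r\}\le2N/(1+Nr)$ give
$$D\le\int_0^\infty\!\!\int_0^{A'}\min\{N(s),A'/r\}\,dr\,ds\le2A(1+D)\Lambda.$$
If $4A\Lambda>1$, the theorem is trivial. Otherwise $D\le4A\Lambda$. Summing (10) over $q$ and taking the supremum over $f$ proves the first claim.

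For the second claim, $N(s)\le\#\{t:\delta_t>s\}$, so $\Lambda\le\sum_j\delta_{(j)}\log(1+1/j)$. ∎

### A.5 Proofs of Propositions 6 and 7

*Proposition 6.* Build a tree of depth $w$ whose leaves, at level $0$, are independent bits. A gate at level $i$ has $n_i$ children and equals $1$ exactly when all of them equal $0$. With fair bits, the probability that it equals $1$ is
$$p_0=1/2,\qquad p_i=(1-p_{i-1})^{n_i}.$$
For $1\le i<w$, choose the least $n_i$ with $p_i\le2^{-k}$, so that $p_i\ge2^{-k-1}$. Choose the least $n_w$ with $p_w\le1/2$, so that $p_w\ge1/4$. Each $n_i\le1+k2^{k+1}\le8^k$, so there are at most $m$ leaves.

Read the leaves from left to right. The state in $\{0,\dots,w\}$ is the highest level at which an ancestor of the next leaf already has a completed child of value $1$. The state is $0$ if there is no such level. Suppose the current state is $i$, and reading the current leaf completes exactly the levels $0,\dots,j$.

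- If $i>j$, the state is unchanged.
- If $i\le j$, the state and the bit determine the value of the completed level-$j$ node. Indeed, the level-$i$ node equals the bit if $i=0$ and equals $0$ otherwise, and the values alternate above it. For $j<w$, the new state is $j+1$ if that value is $1$, and $0$ otherwise.

At the last leaf, output the value of the root. Fill any remaining time with the map $x\mapsto\min\{x,1\}$.

When $j=0$, every row has an atom of mass at least $1/2$ in $\{1,\dots,w\}$. When $1\le j<w$, every row is supported on the $w$ states $\{0,2,\dots,w\}$. From the last leaf onward, rows are supported on $\{0,1\}$. Uniform reference laws on these sets give overlap $1/w$.

For the process, use bits with $p_0'=(1-\delta)/2$, so that $|g_t|\le\delta$. Let $p_i'$ be the new gate probabilities and $e_i=|\log(p_i'/p_i)|$. Then $e_0\ge\delta$. The function $-\log(1-p)/p$ is increasing, so
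$$\Big|\log\frac{\log p_i'}{\log p_i}\Big|\ge e_{i-1},\qquad\text{and hence}\qquad e_i\ge|\log p_i|\,(1-e^{-e_{i-1}})\ge\tfrac12|\log p_i|\min\{1,e_{i-1}\}.$$
The factor $\frac12|\log p_i|$ is at least $k/3\ge1$ for $1\le i<w$, and at least $1/3$ for $i=w$. Thus $e_w\ge\frac13\min\{1,\delta(k/3)^{w-1}\}$. Finally, $|p_w'-p_w|\ge\frac18\min\{1,e_w\}$. ∎

*Proposition 7.* Let $2^k\le m<2^{k+1}$ and $h=k+3$. The model lives on $\{0,\dots,h\}$ and starts at $0$. The state $h$ is absorbing. From $i<h$, it moves to $i+1$ or to $0$ with equal probability. The uniform law on $\{0,h\}$ gives overlap $1/2$.

The process climbs from $i$ with probability $(1-e_i)/2$ and otherwise returns to $0$, where
$$e_0=e_1=0,\qquad e_i=\delta_{2^{k+2-i}}\quad(2\le i<h).$$
At any time it occupies $i<h$ with probability at most $2^{-i}$. If $i$ is the least index with $e_i>s$, then
$$N(s)\le2m\,2^{-i}\le2^{k+2-i}\le\#\{j:\delta_j>s\}.$$
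If there is no such index, $N(s)=0$. Dyadic grouping gives $\sum_ie_i\ge\sum_j\delta_j/j$.

Drive both chains with the same fair coins, and let the process reject a head at state $i$ with probability $e_i$. Absorption of the process then implies absorption of the model.

Consider the event that a specified block consists of a tail, $h$ heads and a tail, and that no other run has length at least $h$. Its probability is at least $2^{-h-2}(1-m2^{-h})\ge3/(128m)$. There are $m-h-1\ge m/2$ such events, and they are disjoint. On each, the model is absorbed, while the process avoids absorption with conditional probability $1-\prod_i(1-e_i)$. Therefore
$$\mathrm{Err}_m\ge\frac3{256}\Big(1-e^{-\sum_ie_i}\Big)\ge\frac1{200}\min\Big\{1,\sum_j\frac{\delta_j}j\Big\}.\qquad∎$$

### A.6 Proofs of Corollaries 9 and 10

*Corollary 9.* Apply Theorem 5 with model $K_0$, overlap $1/M$, and the process generated by $\widehat K$. All its marginals are at most $M\nu$. For $p<\infty$, Markov's inequality gives $N(s)\le mM(\Gamma r_n/s)^p$. The claim follows from
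$$\int_0^\infty\log\big(1+(a/s)^p\big)\,ds=\frac{\pi a}{\sin(\pi/p)}\le\frac{\pi pa}2.$$
For $p=\infty$, use $N(s)\le m\mathbf 1\{s<\Gamma r_n\}$.

In the example, put $g=k_\theta/k_{\theta_0}-1$. Boundedness gives $\|g\|_\infty\le C_1|\theta-\theta_0|$. It also makes $|g|$ comparable to $|\log(1+g)|$, and $K_0$ comparable to $K_{\rm ref}$. The function $\log(1+g)$ differs from $(\theta-\theta_0)\cdot\phi$ by a function of $x$ alone. The variance condition therefore gives $\int g^2\,d(\nu\otimes K_0)\ge c_1|\theta-\theta_0|^2$. Hence
$$\|k_\theta-k_0\|_{L^2(\nu\otimes\nu)}\ge\int|g|\,d(\nu\otimes K_0)\ge\frac{c_1}{C_1}|\theta-\theta_0|\ge\frac{c_1}{C_1^2}\|g\|_\infty.\qquad∎$$

*Corollary 10.* Every Markov policy induces a model with overlap $\kappa$ and a process with relative error at most $\delta$. Applying Theorem 3 at each time shows that its two average rewards differ by at most $C_\kappa\delta\ell_m^{\lfloor1/\kappa\rfloor-1}$. Both decision processes have optimal Markov policies, by backward induction. Apply the comparison to each of these two policies. ∎
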